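# The cost of an overestimated regularization parameter in the Bregman iteration for Poisson data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman iteration is used in Poisson image restoration because it tolerates a regularization parameter that is too large. We determine how much accuracy can be lost when the parameter is $L$ times a reference value $\lambda$. The regularization term is any convex function and incorporates the constraints. We assume that every feasible image predicts data between $1/K$ and $R$ times the noise-free data, and that every count is at least half its mean. For nonnegative problems, $K$ can be taken as the peak-to-background ratio. Errors are measured by Bregman distances and compared with the expected error of the variational solution with parameter $\lambda$. If $K<2$, a suitable iterate loses only a constant factor, independent of $L$ and of the dimensions. If $K\ge2$, it loses at most a constant times $L^\gamma$, for each $\gamma>(K-2)/(K-1)$. Inexact inner solutions add an explicit term. The threshold and the exponent are optimal: for $K>2$, each smaller $\gamma$ and $R$ large enough, there are problems on which, with high probability, every iterate loses a factor of order $L^\gamma$.

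**Keywords.** Bregman iteration, Inexact Bregman iteration, Regularization parameter, Kullback–Leibler divergence, Poisson noise.

## 1. Introduction

We consider the recovery of an object $x^*\in\mathbb R^n$ from independent Poisson counts $g\in\mathbb R^m$ with mean $g^*=Hx^*+b$. Here $H$ is the imaging matrix and $b>0$ is a constant background. Setting $y(x)=Hx+b$, the variational approach computes

$$x_\lambda\in\operatorname{argmin}_x\ f_0(g;x)+\lambda f_1(x),\qquad f_0(g;x)=\sum_i\Big(g_i\log\frac{g_i}{y_i(x)}+y_i(x)-g_i\Big),\tag{1}$$

where $f_1$ is a convex regularization term. The Bregman iteration, introduced for image restoration by Osher et al. [2] and applied to Poisson data by Brune et al. [3], starts from $p^{(0)}=0$ and computes

$$x^{(k)}\in\operatorname{argmin}_x\ \frac1\beta f_0(g;x)+f_1(x)-\langle p^{(k-1)},x\rangle,\qquad p^{(k)}=p^{(k-1)}-\frac1\beta\nabla f_0(g;x^{(k)}).\tag{2}$$

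Benfenati and Ruggiero [1] propose an inexact version of (2) and recommend it when only an overestimate of a good parameter $\lambda$ is available. In their experiments $L=\beta/\lambda$ is 10, 15 or 20, and the best iterate is about as accurate as $x_\lambda$. This suggests a question. *Is the overestimation always harmless, and if it is not, how does its cost grow with $L$?*

The available estimates do not answer it. For least squares, Burger, Resmerita and He [4] and Frick and Scherzer [5] prove that, under a source condition, $k$ steps of (2) achieve the same order of error as (1) with parameter $\beta/k$. Their argument uses the Hilbert space geometry of the dual iteration, which the Kullback–Leibler divergence lacks. To our knowledge, the rates in [3] concern a dual variant of (2). Sprung and Hohage [6] treat powers of a norm and a fixed number of steps, while [7, 8] treat the Kullback–Leibler divergence in the variational model only. The bounds for early-stopped mirror descent in [9, 10] are expressed through the size of the object, or the local width of a set containing it, and not through the error of $x_\lambda$.

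The aim of this work is to show that the answer depends on the contrast $K=\max_i g_i^*/b$. We work on a compact feasible set, included in $f_1$, with counts at least half their means. The worst-case cost then grows as a power of $L$, with critical exponent

$$0\quad\text{if }K\le2,\qquad\qquad\frac{K-2}{K-1}\quad\text{if }K>2.$$

For $K<2$ the cost is bounded. The precise statements are Corollary 1 and Proposition 2.

The threshold has a simple origin. In (2), each pixel of the dual variable accumulates the quantity $g_i/y_i-1$. For noise-free data, this can be as large as $K-1$ but is always greater than $-1$. When $K>2$, a pixel can therefore build up an error faster than it can remove it, and successive groups of pixels can pass on longer and longer delays.

Section 2 introduces the inexact scheme and the error measure. Section 3 proves the upper bounds. Section 4 constructs test problems showing that the exponents are optimal.

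## 2. The iterative procedure and the variational error

### 2.1. The problem and the inexact scheme

Operations and inequalities between vectors are componentwise. Let $C\subset\mathbb R^n$ be compact and convex, with diameter $d$. Let $f_1$ be proper, lower semicontinuous and convex, with $x^*\in\operatorname{dom}f_1\subseteq C$. Thus the constraint is placed in $f_1$. This is one of the two options mentioned in [1], whose Poisson experiments use the other one. We assume that $g^*>0$ and that, for some $K,R\ge1$,

$$g^*/K\le y(x)\le R\,g^*\qquad\text{for all }x\in C.\tag{A}$$

If $H$ and the elements of $C$ are nonnegative, the left inequality holds with $K=\max_i g_i^*/b$.

The inexact scheme of [1] starts from $p^{(0)}=0$ and generates pairs such that

$$p^{(k)}\in\partial_{\nu_k}f_1(x^{(k)}),\qquad \eta^{(k)}=\frac1\beta\nabla f_0(g;x^{(k)})+p^{(k)}-p^{(k-1)},\qquad\|\eta^{(k)}\|\le\mu_k.\tag{3}$$

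Here $\partial_\nu$ is the $\nu$-subdifferential. For $\mu_k=\nu_k=0$ we recover (2).

### 2.2. The error measure

We set $\chi(t)=t-1-\log t$. Integrating $\chi'(t)=(t-1)/t$ gives

$$\chi(t)\ge\frac{(t-1)^2}{2\max\{1,t\}}.\tag{4}$$

The Bregman distance of the data term between $x^*$ and $x$ is

$$Df_0(x^*,x)=\sum_i g_i\,\chi\big(g_i^*/y_i(x)\big).$$

Under (A), and for $g^*/2\le g\le2g^*$, it is equivalent to $\sum_i(y_i(x)-g_i^*)^2/g_i^*$, up to constants depending on $K$ and $R$. For the regularization term we use the nonnegative convex function

$$\Delta(p)=\sup_x\{f_1(x^*)-f_1(x)+\langle p,x-x^*\rangle\}.$$

If $p\in\partial f_1(x)$, this is the Bregman distance $D^pf_1(x^*,x)$. In general it is the inexact Bregman distance tabulated in [1]. The error of a pair $(x,p)$ is

$$\mathcal E_\lambda(x,p)=Df_0(x^*,x)+\lambda\Delta(p).$$

The variational solution has the subgradient $p_\lambda=-\nabla f_0(g;x_\lambda)/\lambda\in\partial f_1(x_\lambda)$, and we denote its error by

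$$G_\lambda(g)=\mathcal E_\lambda(x_\lambda,p_\lambda).$$

The next lemma collects standard facts. Part (b) is a case of the gap decomposition in [12], and estimates of type (c) appear in [7].

**Lemma 1.** *Assume (A).*

*(a) If $p\in\partial_\nu f_1(x)$, then for every $p'$*

$$\Delta(p)\le\Delta(p')+\langle p-p',x-x^*\rangle+\nu.\tag{5}$$

*(b) We have $G_\lambda(g)=\max_x\{f_0(g;x^*)-f_0(g;x)+\lambda f_1(x^*)-\lambda f_1(x)\}$, and $G_\lambda$ is convex in $g$.*

*(c) Suppose that the source condition $H^Tw\in\partial f_1(x^*)$ holds. With $\|w\|_*^2=\sum_ig_i^*w_i^2$ and $\delta^2=\sum_i(g_i-g_i^*)^2/g_i^*$, we have*

$$G_\lambda(g)\le R\,(K^2\delta^2+\lambda^2\|w\|_*^2).$$

**Proof.** (a) The point $x$ attains the supremum defining $\Delta(p)$ up to $\nu$, and it is admissible in the supremum defining $\Delta(p')$.

(b) In the sum of the two Bregman distances at $x_\lambda$, the linear terms cancel. This gives the formula. Writing $\rho=y(x)/g^*$, we have

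$$f_0(g;x^*)-f_0(g;x)=\sum_i\big((g_i-g_i^*)\log\rho_i-g_i^*\chi(\rho_i)\big),$$

which is affine in $g$.

(c) We use $|\log\rho_i|\le K|\rho_i-1|$, inequality (4) and the source condition. The function maximized in (b) is then at most

$$\sum_i\Big(\big(K|g_i-g_i^*|+\lambda g_i^*|w_i|\big)|\rho_i-1|-\frac{g_i^*}{2R}(\rho_i-1)^2\Big).$$

Maximizing each term over $\rho_i$ gives the bound. □

## 3. Error estimates for Poisson data

In this section $c$ denotes positive constants depending only on $K$, $R$ and the number $\sigma$ introduced below.

**Proposition 1.** *Assume (A) and $g\ge g^*/2$. Let $\sigma\ge1$ and $\sigma>K-1$. Let $\beta,\lambda>0$ and $L=\beta/\lambda$. Every sequence satisfying (3) obeys, for $1\le k\le L/(1+\sigma)$,*

$$\mathcal E_\lambda(x^{(k)},p^{(k)})\le c\,\frac{L^2}{k^{1+1/\sigma}}\big(G_\lambda(g)+G_\lambda(g^*)\big)+c\,\frac\beta k\sum_{j=1}^kj\,(\nu_j+d\mu_j).\tag{6}$$

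The proof uses a Lyapunov function of the classical form, a squared dual distance plus a multiple of $k\Delta(p^{(k)})$; see Güler [11] and [4]. We modify it in two ways. The dual reference point moves from the noise-free variational solution toward the noisy one, which cancels the noise terms. The multiple is $\sigma$, which absorbs the nonlinearity of $\nabla f_0$.

**Proof.** Replace $f_1$ by $\beta f_1$ and $(\beta,\lambda)$ by $(1,1/L)$. This multiplies $p^{(j)},\mu_j,\nu_j$ by $\beta$ and leaves (6) unchanged, so we may take $\beta=1$. We fix $k$ and set

$$\kappa=1-\frac1\sigma,\qquad\Gamma=G_\lambda(g)+G_\lambda(g^*),\qquad\tau_j=\nu_j+d\mu_j,\qquad S=\sum_{j=1}^k\tau_j.$$

*Step 1: the dual recursion.* We write $\langle v,v'\rangle_g=\sum_ig_iv_iv_i'$, with norm $\|\cdot\|_g$, and $\zeta=g/g^*-1$. For $1\le j\le k$ we define

$$\rho^j=\frac{y(x^{(j)})}{g^*},\qquad a^j=\rho^j-1,\qquad u^j=1-\frac1{\rho^j},\qquad U^j=\sum_{i=1}^ju^i,$$

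$$N_j=\langle\zeta,y(x^{(j)})-g^*\rangle,\qquad W_j=\langle a^j,u^j\rangle_g,\qquad\Delta_j=\Delta(p^{(j)}).$$

From (A) we obtain

$$0\le a^j-u^j=a^ju^j\le KR,\qquad u^j\ge1-K,\qquad\frac{\|a^j\|_g^2}R\le W_j\le K\|a^j\|_g^2,\qquad\|u^j\|_g^2\le KW_j.\tag{7}$$

Moreover,

$$-\nabla f_0(g;x^{(j)})=H^T\Big(\zeta-\frac g{g^*}u^j\Big),\qquad\Big\langle H^T\Big(\frac g{g^*}v\Big),x^{(j)}-x^*\Big\rangle=\langle a^j,v\rangle_g\quad\text{for all }v.$$

Hence (3), and (5) with $p'=p^{(j-1)}$, give

$$W_j-N_j\le\Delta_{j-1}-\Delta_j+\tau_j.\tag{8}$$

*Step 2: a moving reference point.* Let $(x_\lambda^*,p_\lambda^*)$ be the variational pair for the data $g^*$, and set

$$\bar u=1-\frac{g^*}{y(x_\lambda)},\qquad u^*=\frac{g^*}g\Big(1-\frac{g^*}{y(x_\lambda^*)}\Big),\qquad h=|\bar u|+|u^*|.$$

By (4) and $g\ge g^*/2$, we have $\|\bar u\|_g^2\le2KG_\lambda(g)$ and $\|u^*\|_g^2\le4KG_\lambda(g^*)$. Thus $\|h\|_g^2\le8K\Gamma$.

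For $0\le t\le L$, let $r(t)=t\bar u+(L-t)u^*$, so that $|r(t)|\le Lh$. Then

$$p(t):=\frac tL\,p_\lambda+\Big(1-\frac tL\Big)p_\lambda^*=H^T\Big(t\zeta-\frac g{g^*}r(t)\Big).$$

Both $\Delta(p_\lambda)$ and $\Delta(p_\lambda^*)$ are at most $L\Gamma$, so $\Delta(p(t))\le L\Gamma$ by convexity. On the other hand, summing (3) gives

$$p^{(j)}=H^T\Big(j\zeta-\frac g{g^*}U^j\Big)+\sum_{i=1}^j\eta^{(i)}.$$

Therefore (5) with $p'=p(t)$ yields

$$\Delta_j+(t-j)N_j+\langle a^j,U^j-r(t)\rangle_g\le L\Gamma+S.\tag{9}$$

*Step 3: the Lyapunov function.* Since $(1+\sigma)k\le L$, we can define

$$Z^j=U^j-r((1+\sigma)j),\qquad V_j=\tfrac12\|Z^j\|_g^2+\sigma(j+1)\Delta_j.$$

For $j=t=1$, (9) and (7) give

$$\Delta_1+W_1\le L\Gamma+S+\tfrac12W_1+\tfrac R2L^2\|h\|_g^2.$$

Since $\|Z^1\|_g^2\le2KW_1+2L^2\|h\|_g^2$, it follows that

$$V_1+W_1\le c\,(L^2\Gamma+S).\tag{10}$$

Now let $2\le j\le k$. We have $Z^j-u^j=Z^{j-1}+(1+\sigma)(u^*-\bar u)$. Taking squared norms and using Young's inequality, we obtain

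$$\tfrac12\|Z^j\|_g^2\le\Big(1+\frac1L\Big)\tfrac12\|Z^{j-1}\|_g^2+cL\Gamma+\langle u^j,Z^j\rangle_g.\tag{11}$$

To estimate the last term, set $\alpha=\sigma-K+1>0$. By (7),

$$-Z^j\le(K-1)j+Lh\le\sigma j+(Lh-\alpha j)_+.$$

Since $u^j=a^j-a^ju^j$ and $0\le a^ju^j\le KR$, this gives

$$\langle u^j,Z^j\rangle_g\le\langle a^j,Z^j\rangle_g+\sigma jW_j+X_j,\qquad X_j=KR\sum_ig_i(Lh_i-\alpha j)_+.$$

Comparison with an integral shows that $\sum_{j\ge1}X_j\le KRL^2\|h\|_g^2/(2\alpha)\le cL^2\Gamma$. We apply (9) with $t=(1+\sigma)j$ and then (8):

$$\begin{aligned}\langle u^j,Z^j\rangle_g&\le L\Gamma+S-\Delta_j+\sigma j(W_j-N_j)+X_j\\&\le L\Gamma+S-\Delta_j+\sigma j(\Delta_{j-1}-\Delta_j+\tau_j)+X_j.\end{aligned}$$

Substituting in (11), we find

$$V_j-(\sigma-1)\Delta_j\le\Big(1+\frac1L\Big)V_{j-1}+e_j,\qquad e_j=cL\Gamma+S+\sigma j\tau_j+X_j.$$

By Bernoulli's inequality, the left side is at least

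$$\Big(1-\frac\kappa{j+1}\Big)V_j\ge\Big(\frac j{j+1}\Big)^\kappa V_j.$$

Consequently,

$$\frac{V_j}{(j+1)^\kappa}\le\Big(1+\frac1L\Big)\frac{V_{j-1}}{j^\kappa}+\frac{e_j}{j^\kappa}.$$

Since $k\le L$, we have $(1+1/L)^k\le3$ and $\sum_{j=2}^kj^{-\kappa}e_j\le c\,(L^2\Gamma+k^{1-\kappa}S)$. Together with (10), this proves

$$V_j\le c\Lambda\quad(1\le j\le k),\qquad\text{where }\Lambda=k^\kappa L^2\Gamma+kS.\tag{12}$$

In particular $\lambda\Delta_k=\Delta_k/L\le c\Lambda/k^2$.

*Step 4: the data term.* Let $B_j=\sum_ig_i\chi(\rho_i^j)$. Direct computation and (4) give

$$f_0(g;x^{(j)})-f_0(g;x^*)=B_j-N_j,\qquad W_j=B_j+Df_0(x^*,x^{(j)}),\qquad\|a^j\|_g^2\le2RB_j.$$

By (7), $Df_0(x^*,x^{(k)})\le W_k\le2KRB_k$. For $k=1$, (6) follows from (10) and (12).

For $k\ge2$, set $l=\lfloor k/2\rfloor$ and $S'=\sum_{j=l+1}^k\tau_j$. For $j\ge2$, convexity and (3) give

$$f_0(g;x^{(j)})-f_0(g;x^{(j-1)})\le\langle\eta^{(j)}-p^{(j)}+p^{(j-1)},x^{(j)}-x^{(j-1)}\rangle\le d\mu_j+\nu_j+\nu_{j-1}.$$

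Thus $B_k-N_k\le W_j-N_j+2S'$ for $l<j\le k$. Averaging over these $j$ and using (8) and (12), we obtain

$$B_k\le N_k+\frac{2\Delta_l}k+3S'\le N_k+\frac{c\Lambda}{k^2}+3S'.$$

Finally, (9) with $j=k$ and $t=(1+\sigma)k$ gives

$$N_k\le\frac{L\Gamma+S+\|a^k\|_g\|Z^k\|_g}k\le\frac12B_k+\frac{c\Lambda}{k^2}.$$

Hence $B_k\le c\,(\Lambda/k^2+S')$. Both $S/k$ and $S'$ are at most $\frac2k\sum_{j\le k}j\tau_j$, so (6) follows. □

At the first step, the factor in (6) is $L^2$. The following steps reduce it to $L^{1-1/\sigma}$.

**Corollary 1.** *Assume (A), let $\sigma$ be as in Proposition 1, and let $g$ be Poisson with mean $g^*$. The event $\Omega=\{g\ge g^*/2\}$ has probability at least $1-\sum_ie^{-g_i^*/8}$. If $L=\beta/\lambda\ge1+\sigma$, the tolerances are deterministic and $k=\lfloor L/(1+\sigma)\rfloor$, then*

$$\mathbb E\big[1_\Omega\,\mathcal E_\lambda(x^{(k)},p^{(k)})\big]\le c\,L^{1-1/\sigma}\,\mathbb E\,G_\lambda(g)+c\,\lambda\sum_{j=1}^kj\,(\nu_j+d\mu_j).$$

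*If $K<2$, we can take $\sigma=1$, and the factor does not depend on $L$. If $K\ge2$, the exponent can be any number in $\big(\frac{K-2}{K-1},1\big)$.*

**Proof.** The probability estimate is the Chernoff bound. By Lemma 1(b) and Jensen's inequality, $G_\lambda(g^*)\le\mathbb E\,G_\lambda(g)$. We now take expectations in (6), using $k\ge L/(2+2\sigma)$. □

The last term is $O(\lambda)$, uniformly in $L$, if $\sum j\nu_j<\infty$ and $\sum j\mu_j<\infty$. The first condition is the one in [1], while the second is stronger than the condition $\sum\mu_j<\infty$ used there.

**Corollary 2.** *Assume (A), $g\ge g^*/2$ and $H^Tw\in\partial f_1(x^*)$, and let $\sigma$ be as in Proposition 1. For all $k\ge1$, the exact iteration satisfies*

$$Df_0(x^*,x^{(k)})+\frac\beta k\Delta(p^{(k)})\le c\,k^{1-1/\sigma}\Big(\frac{\beta^2\|w\|_*^2}{k^2}+\delta^2\Big).$$

*In particular, $\Delta(p^{(k)})\le c\,\beta\|w\|_*^2\,k^{-1/\sigma}$ for noise-free data.*

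**Proof.** Take $\lambda=\beta/((1+\sigma)k)$ in (6) and apply Lemma 1(c). □

For $K<2$, this extends the least squares rate $1/k$ of [4] to the Kullback–Leibler divergence.

**Remark.** Any problem can be brought below the threshold without changing the form of the subproblems. Let $Y=\max_{x\in C}\|y(x)\|_\infty$, and add $2Y$ to both $g$ and $b$. Then (A) holds with $K=R=3/2$, and the condition on the counts holds automatically. Thus (6) holds with $\sigma=1$ and an absolute constant. The errors, including the variational one, then refer to the shifted model.

## 4. Test problems with a polynomial loss

In this section $K>2$ and $1<\sigma<K-1$. We use the exact iteration with $\beta=1$. The constants $R$ and $c$ depend only on $K$ and $\sigma$.

### 4.1. A chain of delays

The function $q\mapsto K-q-(K-1)q^{-1/\sigma}$ vanishes at $q=1$ and has a positive derivative there. We can therefore choose $q>1$ and $\varepsilon\in(0,1)$ such that $\theta=q^{-1-1/\sigma}$ is rational and

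$$c_0=K-\varepsilon-q-(K-1+\varepsilon)q\theta>0.$$

We set

$$t_0=\frac{4K}{c_0},\qquad t_j=t_0q^j,\qquad M=\max\Big\{1,\frac{4Kq\theta}{c_0(1-\theta)}\Big\},\qquad R=M+1.$$

Given $J\ge1$, we choose $m_0$ so that $m_j=m_0\theta^j$ is an integer for $0\le j\le J$. The detector consists of disjoint groups $A_0,\dots,A_J$, with $m_j$ pixels in $A_j$. For $0\le j\le J+1$, we define the image $y^j$ by

$$y^j=\begin{cases}Kb&\text{on }A_i,\ i<j,\\RKb&\text{on }A_j,\\b&\text{on }A_i,\ i>j.\end{cases}$$

The columns of $H$ are the nonnegative vectors $y^j-b$. The feasible set is the simplex $C=\{x\ge0:\sum_{j=0}^{J+1}x_j=1\}$, and $x^*$ is its last vertex. Thus $g^*=Kb$ in every pixel, and (A) holds.

The regularization term is the weighted $\ell_1$ penalty

$$f_1(x)=\omega\sum_{j\ge1}x_j\quad\text{on }C,\qquad\omega=K^2t_0Mm_0b.$$

Let $w$ equal $-Kt_0$ on $A_0$ and zero elsewhere. On $C$ we have $f_1(x)=\omega+\langle w,H(x-x^*)\rangle$. Hence the source condition holds, with

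$$\|w\|_*^2=K^3t_0^2m_0b.\tag{13}$$

**Lemma 2.** *Suppose that $|g_i/b-K|\le\varepsilon$ for every pixel. Let $1\le k\le t_J$, and let $j\ge0$ be the least index with $k\le t_{j+1}$. Then*

$$y(x^{(k)})=b\ \text{ on }A_{j+1}\cup\dots\cup A_J,\qquad\Delta(p^{(k)})\ge\tfrac12c_0\,b\,m_jt_j.$$

**Proof.** We have $p^{(k)}=H^Tv^{(k)}$, where $v^{(k)}=\sum_{s=1}^k\big(g/y(x^{(s)})-1\big)$. Let $z_l$ be the average of $v^{(k)}-w$ over $A_l$. We define

$$P_i=\frac{\langle v^{(k)}-w,y^i-g^*\rangle}{Kb}=Mm_iz_i-\Big(1-\frac1K\Big)\sum_{l>i}m_lz_l\quad(i\le J),\qquad P_{J+1}=0.$$

Since $p^{(k)}\in\partial f_1(x^{(k)})$, the point $x^{(k)}$ maximizes $\langle v^{(k)}-w,Hx\rangle$ over $C$. It is therefore supported on the indices that maximize $P_i$, and $\Delta(p^{(k)})=Kb\max_iP_i$.

We argue by induction on $k$. Each step changes a component of $v$ by more than $-1$ and by at most $K-1+\varepsilon$. Since $k\le qt_j$, we have

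$$z_l\le(K-1+\varepsilon)qt_j\qquad(l\ge1).$$

If $j\ge1$, then $k>t_j$. By induction, the prediction on $A_j$ equals $b$ in the first $\lfloor t_j\rfloor$ steps, and each of them increases $z_j$ by at least $K-1-\varepsilon$. Hence

$$z_j\ge(K-1-\varepsilon)\lfloor t_j\rfloor-(k-\lfloor t_j\rfloor)\ge(K-\varepsilon-q)t_j-K.$$

The final bound also holds for $j=0$, because $z_0\ge Kt_0-k$.

For $j<i\le J+1$, omitting the terms with index $J+1$, we obtain

$$\begin{aligned}P_j-P_i&=Mm_jz_j-Mm_iz_i-\Big(1-\frac1K\Big)\sum_{j<l\le i}m_lz_l\\&\ge m_jt_j\Big(Mc_0-\frac{MK}{t_j}-\frac{Kq\theta}{1-\theta}\Big)\ge\tfrac12Mc_0m_jt_j>0.\end{aligned}$$

Thus $x^{(k)}$ is supported on $\{0,\dots,j\}$. All the corresponding images equal $b$ on the groups after $A_j$, which proves the first assertion. The case $i=J+1$ proves the second. □

### 4.2. Optimality of the exponents

**Proposition 2.** *Let $K>2$ and $1<\sigma<K-1$. There exist $R$ and $c>0$, depending only on $K$ and $\sigma$, for which the following statements hold. In both, the problem satisfies (A), with $H\ge0$ and $K=\max_ig_i^*/b$.*

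*(a) For every $\bar k$, there is a problem with a nonzero source element $w$ such that the exact iteration with $g=g^*$ and $\beta=1$ satisfies*

$$\Delta(p^{(k)})\ge c\,\|w\|_*^2\,k^{-1/\sigma},\qquad Df_0(x^*,x^{(k)})\ge c\,\|w\|_*^2\,k^{-1-1/\sigma}\qquad(1\le k\le\bar k).$$

*(b) For every $L\ge1$, there are a problem with Poisson data and parameters $\beta=L\lambda$ such that, with probability at least $0.99$, we have $g\ge g^*/2$ and the exact iteration satisfies*

$$\inf_{k\ge1}Df_0(x^*,x^{(k)})\ge c\,L^{1-1/\sigma}\,\mathbb E\,G_\lambda(g)>0.$$

**Proof.** (a) Choose $J$ with $t_J\ge\bar k$. In Lemma 2 we have $t_j/t_0\le k$, so

$$m_jt_j\ge m_0t_0k^{-1/\sigma},\qquad m_{j+1}\ge\theta m_0k^{-1-1/\sigma}.$$

The group $A_{j+1}$ contributes $Kb\,m_{j+1}\chi(K)$ to $Df_0$. Both bounds now follow from Lemma 2 and (13).

(b) Take $\beta=1$ and $\lambda=1/L$. Let $J\ge1$ be the least index with $t_J\ge2L+2$, so that $t_J\le cL$. The numbers $J$ and $m_0$ are now fixed, and $b$ will be a large multiple of 4.

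To the problem of section 4.1 we append an independent denoising block of $n'=\lceil e^{b/20}\rceil$ pixels. Its unknown is $x'\in[0,b]^{n'}$, its prediction is $b+x'$, its true object is zero, and its penalty is $\frac L2\sum_ix_i'$. Assumption (A) still holds because $R\ge2$. The iteration decouples over the two blocks, and the errors add.

*The variational error.* By Lemma 1(c) and (13), the expected error on the first block is at most

$$RK^2\sum_jm_j+cL^{-2}m_0b.$$

By Lemma 1(b), a pixel of the second block contributes

$$\max_{0\le a\le1}\Big\{g_i\log(1+a)-\tfrac32ba\Big\}\le\Big(g_i-\tfrac32b\Big)_+.$$

Let $I(t)=t\log t-t+1$. For a Poisson variable $\xi$ with mean $b$, the Chernoff method and Stirling's formula give

$$\mathbb E\big(\xi-\tfrac32b\big)_+\le\frac{e^{-bI(3/2)}}{\log(3/2)},\qquad\mathbb P\big(\xi<\tfrac12b\big)\le e^{-bI(1/2)},\qquad\mathbb P\big(\xi=\tfrac54b\big)=e^{-bI(5/4)+o(b)}.$$

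Here $I(5/4)<0.03<1/20<0.1<I(3/2)<I(1/2)$. The expected error on the second block is therefore positive and tends to zero as $b\to\infty$. For large $b$,

$$0<\mathbb E\,G_\lambda(g)\le cL^{-2}m_0b.\tag{14}$$

*A typical event.* By Chebyshev's inequality on the first block and the above estimates on the second, the following hold with probability tending to one:

- the hypothesis of Lemma 2 is satisfied on the first block;
- $g\ge g^*/2$ in every pixel;
- at least $m_0$ pixels of the second block have count $5b/4$.

We fix $b$ so that (14) holds and this event has probability at least $0.99$.

*Early iterates.* For $k\le t_J$, Lemma 2 shows that the prediction on $A_J$ is the bare background. Since $g\ge b$ there,

$$Df_0(x^*,x^{(k)})\ge b\,m_J\,\chi(K)\ge c\,m_0b\,L^{-1-1/\sigma}.$$

*Late iterates.* Consider a pixel of the second block with count $5b/4$. For $k\le2L$, its value is zero and its subgradient is $k/4$. At step $\lfloor2L\rfloor+1$ the subgradient reaches $L/2$, and from the next step onward the prediction equals the count. Hence, for $k>t_J$,

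$$Df_0(x^*,x^{(k)})\ge m_0\,\tfrac54b\,\chi(4/5)\ge c\,m_0b\,L^{-1-1/\sigma}.$$

Comparing both bounds with (14) completes the proof. □

As $\sigma$ increases to $K-1$, the exponents in Proposition 2 approach those of Corollaries 1 and 2. Part (b) concerns all the iterates, so no stopping rule can avoid the loss.

**Remark.** The example can also be written with one-dimensional Total Variation. Let $x''=Lx'/(4\omega)$, and constrain the signal to have the form

$$(x_0,0,x_1,0,\dots,x_{J+1},0,x_1'',0,\dots,x_{n'}'',0).$$

On this set, $\omega$ times the Total Variation equals the penalty used above plus the constant $\omega$.

## 5. Conclusions

Under (A), and for counts at least half their means, the worst-case cost of overestimating the parameter changes character at contrast $K=2$. Below this value the cost is bounded for every convex regularization term and every imaging matrix. Above it, the critical growth exponent is $(K-2)/(K-1)$. In the same regime, the least squares rate $1/k$ under a source condition no longer holds with constants independent of the dimensions.

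These results have a limited scope. The iterate in Corollary 1 is selected through $\lambda$, so the corollary shows that a good iterate exists but does not supply a data-driven stopping rule. The lower bound for Poisson data uses high counts, many pixels and a matrix that is not a convolution. It therefore does not conflict with the good results reported in [1]. The optimal exponent for a fixed $R$, the exact growth at $K=2$, the low-count regime and the variant with the constraint placed in $f_0$ remain open.

## References

[1] Benfenati A and Ruggiero V. Inexact Bregman iteration with an application to Poisson data reconstruction. *Inverse Problems*, 29:065016, 2013.

[2] Osher S, Burger M, Goldfarb D, Xu J, and Yin W. An iterative regularization method for total variation-based image restoration. *Multiscale Model. Simul.*, 4:460–489, 2005.

[3] Brune C, Sawatzky A, and Burger M. Primal and dual Bregman methods with application to optical nanoscopy. *Int. J. Comput. Vis.*, 92:211–229, 2011.

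[4] Burger M, Resmerita E, and He L. Error estimation for Bregman iterations and inverse scale space methods in image restoration. *Computing*, 81:109–135, 2007.

[5] Frick K and Scherzer O. Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method. *J. Integral Equations Appl.*, 22:217–257, 2010.

[6] Sprung B and Hohage T. Higher order convergence rates for Bregman iterated variational regularization of inverse problems. *Numer. Math.*, 141:215–252, 2019.

[7] Benning M and Burger M. Error estimates for general fidelities. *Electron. Trans. Numer. Anal.*, 38:44–68, 2011.

[8] Mirciu D-E and Resmerita E. Higher order error estimates for regularization of inverse problems under non-additive noise. arXiv:2411.19736.

[9] Wegel T, Kur G, and Rebeschini P. Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.

[10] Paik S, Zhou K, Telgarsky M, and Tibshirani R J. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

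[11] Güler O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29:403–419, 1991.

[12] Aubin-Frankowski P-C and De Castro Y. Fenchel–Young duality gaps: certified early stopping for regularized inverse problems. arXiv:2609.17629.
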